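# CONDITIONING ON FAILURE: A SHORT PROOF OF GREEDY COVERAGE UNDER NOISY EVALUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When skills are chosen greedily from noisy scores on sampled tasks, the retained library achieves a $1-1/e$ fraction of the best population coverage, up to an additive error. This is the main guarantee of SkillCover (Anonymous, n.d., Theorem 2). We give a shorter, self-contained proof. Conditioning on the event that coverage is estimated badly lets one elementary inequality handle both task sampling and rollout noise. The errors then add by linearity of expectation, and the classical greedy recurrence completes the argument. The assumptions are unchanged and the bound is stronger, since its rollout term no longer grows with the number of tasks.

## 1 INTRODUCTION

A team with $m$ candidate skills and room for $k$ can score every skill $q$ times on each of $n$ tasks and select greedily from the averages. To trust the result, it needs to know that this noisy matrix measures the value of a library accurately. The original analysis gets there by certifying every cell of the matrix at once.

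Suppose there is one skill besides the baseline, and all rollouts are independent fair coin flips. Fix $q$ and let $n$ grow. With probability tending to one, some cell shows $q$ identical outcomes and is wrong by $1/2$, so a certificate based on the worst cell becomes trivial. Yet the largest error in any given row has expectation at most $1/\sqrt q$, and coverage is an average over rows. Certifying every cell is more than the problem requires.

Expectations pass through that average directly. They also yield a high-probability statement if they are taken conditionally on the failure event. This device is classical (Massart, 2007, Chapter 2), and we use it to replace the concentration argument for SkillCover.

The note contributes the following:

- A proof of the full guarantee with one supporting lemma and one event. It imports no concentration inequality or approximation theorem.
- A smaller error bound from the same argument, valid under arbitrary dependence among cell errors.

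Appendix A states the theorem, and Appendix B contains the entire proof.

## 2 SETTING: GREEDY SELECTION FROM A NOISY MATRIX

**Skills and tasks.** We work in the model of Anonymous (n.d.), writing $j$ for a skill and reserving $e$ for Euler's number. The pool is $V=\{1,\dots,m\}$, the baseline has label $0$, and $1\le k\le m$. Skill $j$ has mean utility $u_j(z)\in[0,1]$ on task $z$, and tasks have law $P$.

**Population coverage.** For $S\subseteq V$, put

$$f_z(S)=\max_{j\in S\cup\{0\}}u_j(z)-u_0(z),\qquad F(S)=\mathbb E_{Z\sim P}[f_Z(S)].$$

The maximum includes the baseline, so $f_z(S)\in[0,1]$. There are $N_k=\sum_{\ell=0}^k\binom m\ell$ libraries of size at most $k$.

**Empirical coverage.** Let $\hat u_{i,j}$ be the average of $q$ rollout scores of skill $j$ on calibration task $Z_i$, and put

$$\hat F_n(S)=\frac1n\sum_{i=1}^n\Big[\max_{j\in S\cup\{0\}}\hat u_{i,j}-\hat u_{i,0}\Big].$$

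**Greedy rule.** Start from $S_0=\emptyset$. For $0\le t<k$, form $S_{t+1}$ by adding a skill $j\in V\setminus S_t$ that maximizes $\hat F_n(S_t\cup\{j\})$, under any tie rule. The output is $\hat S_g=S_k$.

## 3 COVERAGE GUARANTEE AND PROOF IDEA

**The original bound.** Theorem 2 of Anonymous (n.d.) uses the terms

$$\beta_n=\sqrt{\frac{\log(4N_k/\delta)}{2n}},\qquad \beta_q=\sigma\sqrt{\frac{2\log(4(m+1)n/\delta)}{q}},$$

where $\sigma/\sqrt q$ is the sub-Gaussian scale of a cell error. It asserts that, with probability at least $1-\delta$, every library of size at most $k$ is estimated to within $\beta_n+2\beta_q$. On that event, greedy attains $1-1/e$ of the optimum, less $(2-1/e)(\beta_n+2\beta_q)$.

**The bound proved here.** Theorem 1 gives both conclusions with $\beta_n+2\beta_q$ replaced by

$$\varepsilon=\sqrt{\frac{\log(2N_k/\delta)}{2n}}+2\sigma\sqrt{\frac{2\log(2(m+1)/\delta)}{q}}. \tag{1}$$

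Both logarithms are smaller, so $\varepsilon<\beta_n+2\beta_q$ and the original statement follows.

**From conditional means to probability.** Let $D$ be the largest estimation error over libraries. We show that $D$ has mean at most $\varepsilon$ on every event of probability at least $\delta$. The event $\{D>\varepsilon\}$ therefore cannot have probability that large.

## 4 COMPARISON: FROM CELLWISE CONTROL TO ONE EVENT

Table 1 compares our argument with the original, which is the only earlier proof of the noisy statement known to us.

Table 1: Steps in the two proofs. Numbering in the middle column refers to Anonymous (n.d.).

| Step | Original proof | This proof |
|---|---|---|
| Task sampling | Tail bound and union bound over libraries (Lemma 4) | Lemma 1 |
| Rollout noise | Second tail bound and union bound over all cells (Proposition 2) | The same lemma, on one row |
| Combining errors | Split of $\delta$, third union bound, stability on the good event (Lemma 5) | Conditional mean of inequality (3) |
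| Selection | Submodularity (Lemma 2), greedy theorem, transfer (Lemma 6) | Recurrence from inequality (4) |
| Results imported | Hoeffding's inequality, sub-Gaussian tail bound, Nemhauser–Wolsey–Fisher theorem | Jensen's inequality and calculus |

**What is removed.** The proof derives no tail estimate for an individual library or cell, and it does not divide the failure probability between the two error sources. It also never shows that the matrix is entrywise accurate. That intermediate claim is false at the accuracy we obtain. In the coin example, $\varepsilon$ tends to a quantity of order $q^{-1/2}$ as $n\to\infty$, while the worst cell error tends to $1/2$. An argument through the worst cell therefore cannot give (1).

**Numerical effect.** The source's worked instance has $m=10$, $k=4$, $n=512$, $q=64$, $\delta=0.1$ and $\sigma=1/2$. There the uniform error bound falls from about $0.718$ to $0.504$. The resulting lower bound on greedy coverage is still uninformative at those sample sizes.

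## 5 RELATED WORK

**Greedy coverage.** Cornuéjols et al. (1977) proved the $1-1/e$ guarantee for sums of row maxima, and Nemhauser et al. (1978) extended it to monotone submodular functions. The selection step below is their classical gap recurrence, written directly for the matrix. The error decomposition behind (3) and the final passage from $\hat F_n$ to $F$ follow Anonymous (n.d.), except that we keep the average over rows.

**Maximal inequalities conditional on an event.** Lemma 1, and its use on a deviation event, come from Massart (2007, Chapter 2), who builds on an exponential-moment argument of Pisier. Girard et al. (2025, Appendix B.2) use the same device for contextual bandits. The moment bound for bounded variables is due to Hoeffding (1963), and we include its standard proof by exponential tilting.

**Portfolios learned from samples.** Balcan et al. (2021) study generalization for algorithm portfolios. Stouras et al. (2026) prove the closest noiseless guarantee, for retriever portfolios, by combining Hoeffding's inequality, a union bound and the greedy theorem. Shihab et al. (2026) give the greedy guarantee for binary coverage relative to an anchor model. Hu et al. (2020) analyze outer and inner sample sizes for nested objectives under conditionally independent sampling. The theorem here assumes no independence among cell errors.

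## 6 DISCUSSION AND CONCLUSION

Coverage depends on rollout noise through an average of row errors. Conditioning on failure lets the proof keep that average, which removes the cellwise certificate and its $\log n$ cost together.

**Limits of the simplification.** The tools are classical, and our contribution is their application to this theorem. The structural change is in the probabilistic half. The selection half specializes the standard argument and is included so that no work is left to a citation. We do not revisit the source's separate results on singleton ranking and routing, and we do not claim that (1) is optimal.

## REFERENCES

Anonymous. SkillCover: Selecting complementary agent skills under noisy evaluation. Manuscript under double-blind review, n.d.

Maria-Florina Balcan, Tuomas Sandholm, and Ellen Vitercik. Generalization in portfolio-based algorithm selection. In *Proceedings of the AAAI Conference on Artificial Intelligence*, 2021. arXiv:2012.13315.

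Gérard Cornuéjols, Marshall L. Fisher, and George L. Nemhauser. Location of bank accounts to optimize float: An analytic study of exact and approximate algorithms. *Management Science*, 23(8):789–810, 1977.

Samuel Girard, Aurélien Bibaut, Arthur Gretton, Nathan Kallus, and Houssam Zenati. Fast best-in-class regret for contextual bandits. *arXiv preprint arXiv:2510.15483*, 2025.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Yifan Hu, Xin Chen, and Niao He. Sample complexity of sample average approximation for conditional stochastic optimization. *SIAM Journal on Optimization*, 2020. arXiv:1905.11957.

Pascal Massart. *Concentration Inequalities and Model Selection*. Lecture Notes in Mathematics 1896. Springer, 2007.

George L. Nemhauser, Laurence A. Wolsey, and Marshall L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14:265–294, 1978.

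Ibne Farabi Shihab, Abu Sa-Adat Mohamed Moon-Im Al Ahsan, and Md Najmus Swaqeeb. Opportunity is not realizability: Selection-valid diagnostics for multi-LLM routing. *arXiv preprint arXiv:2608.08265*, 2026.

Miltiadis Stouras, Vincent Cohen-Addad, Silvio Lattanzi, and Ola Svensson. Retriever portfolios: A principled approach to adaptive RAG. *arXiv preprint arXiv:2605.31176*, 2026.

## A FORMAL COVERAGE GUARANTEE

As usual, $X$ is *$s$-sub-Gaussian* if $\mathbb E e^{\lambda X}\le e^{\lambda^2s^2/2}$ for every real $\lambda$. The following hypotheses are contained in Assumptions 1 and 2 of the source.

**Assumption 1 (Fixed pool).** *The pool $V$ and the measurable utilities $u_0,\dots,u_m$, with values in $[0,1]$, do not depend on the calibration data or the retained library.*

**Assumption 2 (Sampling and noise).** *The tasks $Z_1,\dots,Z_n$ are independent with law $P$. Given $Z_i$, each error $\xi_{i,j}=\hat u_{i,j}-u_j(Z_i)$, $0\le j\le m$, is $\sigma/\sqrt q$-sub-Gaussian.*

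**Theorem 1 (Greedy coverage from a noisy matrix).** *Under Assumptions 1 and 2, fix $\delta\in(0,1)$, put $a=1-1/e$, and define $\varepsilon$ by (1). With probability at least $1-\delta$, both of the following hold:*

$$\max_{|S|\le k}\big|\hat F_n(S)-F(S)\big|\le\varepsilon,\qquad F(\hat S_g)\ge a\max_{|S|\le k}F(S)-(1+a)\varepsilon. \tag{2}$$

*In particular, both hold with $\beta_n+2\beta_q$ in place of $\varepsilon$.*

## B PROOF OF THE COVERAGE GUARANTEE

We bound the conditional mean of a maximum, apply the bound on the failure event, and then follow the greedy steps.

### B.1 A maximum conditioned on an event

**Lemma 1 (Conditional maximum; see Massart, 2007).** *Let $X_1,\dots,X_d$ be $s$-sub-Gaussian, with any joint law. If $\Pr(B)\ge\delta>0$, then*

$$\mathbb E\Big[\max_{\ell}|X_\ell|\;\Big|\;B\Big]\le s\sqrt{2\log(2d/\delta)}.$$

*Proof.* Call the left side $\mu$. For $\lambda>0$, apply Jensen's inequality and then bound a maximum of positive terms by their sum:

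$$e^{\lambda\mu}\le\mathbb E\Big[\max_\ell e^{\lambda|X_\ell|}\;\Big|\;B\Big]\le\frac1\delta\sum_{\ell=1}^d\mathbb E\big[e^{\lambda X_\ell}+e^{-\lambda X_\ell}\big]\le\frac{2d}{\delta}\,e^{\lambda^2s^2/2}.$$

Thus $\mu\le\lambda^{-1}\log(2d/\delta)+\lambda s^2/2$. Take the infimum over $\lambda>0$. □

### B.2 Proof of Theorem 1

**Estimation.** Define

$$D=\max_{|S|\le k}\big|\hat F_n(S)-F(S)\big|,\qquad X_S=\frac1n\sum_{i=1}^n f_{Z_i}(S)-F(S).$$

In row $i$, noise moves the maximum over $S\cup\{0\}$ and the baseline entry by at most $\max_j|\xi_{i,j}|$ each. Hence, for every outcome,

$$D\le\max_{|S|\le k}|X_S|+\frac2n\sum_{i=1}^n\max_{0\le j\le m}|\xi_{i,j}|. \tag{3}$$

Each $\xi_{i,j}$ is $\sigma/\sqrt q$-sub-Gaussian, by averaging its conditional bound over $Z_i$.

Each $X_S$ is $1/(2\sqrt n)$-sub-Gaussian. To see this, let $\psi(\lambda)=\log\mathbb E e^{\lambda(f_Z(S)-F(S))}$, so that $\psi(0)=\psi'(0)=0$. The second derivative $\psi''(\lambda)$ is the variance of $f_Z(S)$ under the law proportional to $e^{\lambda f_z(S)}P(dz)$. It is at most $1/4$ because $|f_z(S)-1/2|\le1/2$. Therefore $\psi(\lambda)\le\lambda^2/8$, and independence of the tasks gives $\log\mathbb E e^{\lambda X_S}=n\psi(\lambda/n)\le\lambda^2/(8n)$.

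Suppose now that $B=\{D>\varepsilon\}$ has probability at least $\delta$. Take the mean of (3) given $B$ and apply Lemma 1 to each maximum:

$$\varepsilon<\mathbb E[D\mid B]\le\frac{1}{2\sqrt n}\sqrt{2\log\frac{2N_k}{\delta}}+\frac{2\sigma}{\sqrt q}\sqrt{2\log\frac{2(m+1)}{\delta}}=\varepsilon.$$

This is a contradiction, so $D\le\varepsilon$ with probability at least $1-\delta$.

**Selection.** Let $T$ maximize $F$ over libraries of size at most $k$, and put $r_t=\hat F_n(T)-\hat F_n(S_t)$. Fix $t<k$, let $b_i=\max_{j\in S_t\cup\{0\}}\hat u_{i,j}$, and write $x_+=\max(x,0)$.

Adding a skill $j\in V$ to $S_t$ gains $n^{-1}\sum_i(\hat u_{i,j}-b_i)_+\ge0$, which is zero if $j\in S_t$. The greedy gain $r_t-r_{t+1}$ is therefore the largest of these gains over all of $V$. Since $b_i\ge\hat u_{i,0}$, every row satisfies

$$\max_{j\in T\cup\{0\}}\hat u_{i,j}-b_i\le\sum_{j\in T}(\hat u_{i,j}-b_i)_+. \tag{4}$$

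Averaging (4) over rows gives $r_t\le k(r_t-r_{t+1})$, that is, $r_{t+1}\le(1-1/k)r_t$. As $r_0=\hat F_n(T)\ge0$, we obtain $r_k\le(1-1/k)^kr_0\le r_0/e$. Equivalently, $\hat F_n(\hat S_g)\ge a\hat F_n(T)$. On the event $D\le\varepsilon$,

$$F(\hat S_g)\ge\hat F_n(\hat S_g)-\varepsilon\ge a\hat F_n(T)-\varepsilon\ge aF(T)-(1+a)\varepsilon.$$

This proves (2). □

**Remark 1 (Asymptotic form).** The usual binomial estimate $(k/m)^kN_k\le\sum_{\ell=0}^m\binom m\ell(k/m)^\ell=(1+k/m)^m\le e^k$ gives $\log N_k\le k\log(em/k)$. The additive loss in (2) is thus

$$O\left(\sqrt{\frac{k\log(em/k)+\log(1/\delta)}{n}}+\sigma\sqrt{\frac{\log((m+1)/\delta)}{q}}\right),$$

which is the source's rate with $n$ removed from the last logarithm.
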